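# Learning with feedback: a majorizing measure theorem for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable time-series regression, the excess risk of least squares is controlled by the martingale offset complexity, in which the covariates may react to past noise. We ask whether this feedback can make a class less complex than it is for independent data. We show that under lower isometry it can do so only by a universal factor. The reason is that the lower bound in Talagrand's majorizing measure theorem extends to martingales. If the total quadratic variations of the differences of a family of continuous martingales dominate a deterministic squared metric, then the family's expected maximum is at least a constant times that of any process sub-Gaussian for that metric. No mixing, stationarity or upper bound on the variations is needed. As an application, we identify the martingale offset complexity with a Gaussian complexity up to an explicit remainder, and obtain matching bounds on the risk of least squares at individual regression functions.

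## 1 Introduction

A learner observes the time series
$$Y_t=f_\star(X_t)+W_t,\qquad t=0,\dots,T-1,\tag{1.1}$$
with martingale difference noise, and computes the least-squares estimator (LSE) over a class $\mathscr F\ni f_\star$. Ziemann and Tu (2022) proved that for mixing, hypercontractive problems, the excess risk after a burn-in is at most a multiple of the expected *martingale offset complexity*
$$\mathsf M_T=\sup_{f\in\mathscr F-f_\star}\frac1T\sum_{t=0}^{T-1}\Big(4\langle W_t,f(X_t)\rangle-\|f(X_t)\|_2^2\Big).\tag{1.2}$$
They interpret this term as the rate for independent data, because one entropy integral bounds it in both cases.

Two quantities with a common upper bound need not be comparable, and here there is a specific reason for doubt. The covariate $X_t$ may depend on $W_0,\dots,W_{t-1}$, as it does in a dynamical system. The covariates can therefore detect which hypotheses currently fit the noise best and deny them further variance. Mixing of the covariates does not exclude feedback: they can be iid and still be functions of the past noise. We ask:

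> *Can feedback make the martingale complexity of a class smaller than its Gaussian complexity?*

Without restrictions it can, by an unbounded factor (Section 6). We show that *lower isometry*, the one-sided event on which Ziemann and Tu build their upper bound, already prevents this.

**Contributions.** Informally, our main result (Theorem 4.1) states that for continuous martingales $M(i)$ and a centered Gaussian process $G$,
$$\langle M(i)-M(j)\rangle_\infty\ge \mathbf E(G_i-G_j)^2\ \text{ for all } i,j\quad\Longrightarrow\quad \mathbf E\max_i M(i)\gtrsim \mathbf E\max_i G_i .$$
Only the total quadratic variation is constrained. Its timing, its direction and any excess may be chosen adaptively. The conclusion also allows arbitrary deterministic offsets.

We then return to (1.1), with non-degenerate sub-Gaussian noise. Theorem 4.2 bounds $\mathbf E\mathsf M_T$ above and below, up to a remainder, by a Gaussian quantity that depends on the covariates only through their marginals. Corollary 4.2 does the same for the excess risk. For linear models, Section 7 shows that persistent excitation alone makes the noise term dominate a Gaussian in convex order.

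## 2 Related work

**Learning from dependent data.** Offset complexity was developed for iid regression by Liang et al. (2015). Its martingale form appears in Ziemann et al. (2022) and Ziemann and Tu (2022). These last two works, and later Scampicchio et al. (2025), bound it from above by chaining in the supremum norm. Ziemann et al. (2024) bound the risk from above by generic chaining when the pairs $(X_t,Y_t)$ are $\beta$-mixing. We know of no earlier matching lower bound for a given class along a given trajectory with arbitrary feedback.

**Suprema of martingales.** Rakhlin et al. (2015) and Block et al. (2021) develop sequential covering numbers and sequential majorizing measures. Their lower bounds concern the worst covariate process, whereas ours concerns each process satisfying lower isometry.

Comparison theorems in the style of Hajek (1985) require domination at every instant. High-dimensional martingale central limit theorems require the covariation matrix to be essentially deterministic (Belloni and Oliveira, 2018; Kojevnikov and Song, 2022). Two-sided comparison with a Gaussian having the *realized* covariation characterizes UMD spaces (Yaroslavtsev, 2020), so it has no dimension-free version for maxima.

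**Majorizing measures.** When $M$ is Gaussian, Theorem 4.1 is the comparison form of Talagrand's (1987) theorem, and the version with offsets is due to van Handel (2025). Our proof borrows several ideas:

- The rate-distortion functional in Section 5 is that of Liu (2025).
- Its upper bound follows by information-theoretic chaining (Asadi et al., 2018; Zhou et al., 2022).
- A Bayesian approach to the Gaussian lower bound is due to Zadik (2026).
- Our coupling is a multilevel variant of stochastic localization (Eldan, 2013), with an information identity like those of Duncan (1970) and Kadota et al. (1971).

What is new is a coupling that works at all scales at once and tolerates adaptive quadratic variation.

## 3 Problem formulation

Let $T\ge2$. The covariates take values in a Euclidean space, and $W_t\in\mathbb R^{d_{\mathsf Y}}$. For some filtration $(\mathcal F_t)$, the noise is a martingale difference sequence and $X_t$ is $\mathcal F_{t-1}$-measurable. Write
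$$\|f\|_T^2=\frac1T\sum_t\|f(X_t)\|_2^2,\qquad \|f\|^2=\mathbf E\|f\|_T^2,\qquad M(f)=\sum_t\langle W_t,f(X_t)\rangle .$$
The LSE $\widehat f$ is assumed to exist. Its excess risk is the squared norm $\|\widehat f-f_\star\|^2$.

The class $\mathscr F_\star=\mathscr F-f_\star$ is *star-shaped* if it is closed under multiplication by scalars in $[0,1]$. It is *$B$-bounded* if $\|f\|_\infty\le B$ for all its members. Let $N(\varepsilon)$ be its covering number in $\|\cdot\|_\infty$, with centers in $\mathscr F_\star$, and put $J(r)=\int_0^r\sqrt{\log N(\varepsilon)}\,d\varepsilon$.

The *dependency matrix* $\Gamma$ of the covariates is upper triangular with unit diagonal and
$$\Gamma_{ij}^2=2\sup_{A\in\sigma(X_{0:i})}\big\|\mathsf P_{X_{j:T-1}}(\cdot\mid A)-\mathsf P_{X_{j:T-1}}\big\|_{\mathsf{TV}},\qquad i<j.$$
The *independent baseline* has independent covariates with the same marginals, and iid $N(0,\sigma^2\mathrm{Id})$ noise independent of them.

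Mutual information, in nats, is denoted $I(\cdot\,;\cdot)$. The symbols $\lesssim$, $c$ and $C$ refer to universal constants.

## 4 Results

### 4.1 Lower isometry and majorizing measures

Let $(S,d)$ be a finite pseudometric space. Let $(M_s(i))_{s\ge0}$, $i\in S$, be continuous martingales in a common filtration, started at zero and bounded in $L^2$. Write $M(i)=M_\infty(i)$ and $V(i,j)=\langle M(i)-M(j)\rangle_\infty$.

**Definition 4.1.** The *lower isometry probability* is
$$p=\mathbf P\big(V(i,j)\ge d(i,j)^2\text{ for all }i,j\in S\big).$$
A centered process $Z$ is *sub-Gaussian for $d$* if $\mathbf Ee^{\lambda(Z_i-Z_j)}\le e^{\lambda^2d(i,j)^2/2}$ for all $\lambda,i,j$.

**Theorem 4.1.** *Let $Z$ be sub-Gaussian for $d$. Then*
$$p\,\mathbf E\max_i Z_i\le 400\,\mathbf E\max_iM(i).\tag{4.1}$$
*If $p=1$, then for every $m\in\mathbb R^S$,*
$$\mathbf E\max_i\,(m_i+Z_i)\le\mathbf E\max_i\,(m_i+400M(i)).\tag{4.2}$$

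To translate this to (1.1), let $G$ be the isonormal Gaussian process for $\|\cdot\|$. Thus $G$ is linear and $G(f)\sim N(0,\|f\|^2)$.

**Corollary 4.1.** *Suppose that $W_t$ is $N(0,\sigma^2\mathrm{Id})$ given $\mathcal F_{t-1}$. Let $S$ be a finite set of functions of finite norm, and let $p$ be the probability that $\|f-g\|_T^2\ge\|f-g\|^2/8$ for all $f,g\in S$. Then*
$$\mathbf E\max_{f\in S}\frac{M(f)}T\ge\frac{p\,\sigma}{1200\sqrt T}\,\mathbf E\max_{f\in S}G(f).$$

The corollary makes no mixing assumption, but mixing is one way to bound $p$. If the differences $f-g$ are trajectory $(C_0,2)$-hypercontractive in the sense of Ziemann and Tu (2022), their Proposition 5.1 gives
$$p\ge1-|S|^2\exp\!\big(-T/(8C_0\|\Gamma\|_{\mathsf{op}}^2)\big).$$

### 4.2 Learning with feedback

We now allow general noise.

**Assumption 4.1.** For all $t$ and $u\in\mathbb R^{d_{\mathsf Y}}$, and some $\sigma>0$,
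$$\mathbf E[e^{\langle u,W_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma_W^2\|u\|_2^2/2},\qquad \mathbf E[W_tW_t^{\mathsf T}\mid\mathcal F_{t-1}]\succeq\sigma^2\mathrm{Id}.$$

Define the *Gaussian offset complexity*
$$\mathsf G(s)=\mathbf E\sup_{f\in\mathscr F_\star}\{4sG(f)-\|f\|^2\}.$$
With $\kappa=d_{\mathsf Y}(\sigma_W/\sigma)^4$, put
$$\eta^2=\kappa B^2\min_{1\le n\le T}\Big\{2^{-n}+\frac{\|\Gamma\|_{\mathsf{op}}^2}{T}\Big(\log T+\sum_{k=1}^n2^{-k}\log N(2^{-k}B)\Big)\Big\},$$
$$R_T=\eta^2+\frac{\sigma_WJ(\eta)}{\sqrt T}+\frac{d_{\mathsf Y}\sigma_W^2}{T}.$$

**Theorem 4.2.** *Let $\mathscr F_\star$ be star-shaped and $B$-bounded, with $J(B)<\infty$. Under Assumption 4.1,*
$$c\,\mathsf G(\sigma/\sqrt T)-CR_T\le\mathbf E\mathsf M_T\le C\,\mathsf G(\sigma_W/\sqrt T)+CR_T .$$

The independent baseline has the same function $\mathsf G$, and its remainder is no larger. The two offset complexities therefore agree up to $R_T$ and factors depending only on $\sigma_W/\sigma$.

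To gauge the remainder, suppose that $\|\Gamma\|_{\mathsf{op}}=O(1)$ and $\log N(\varepsilon)=O(\varepsilon^{-q})$ with $0<q<2$. Then $\eta^2=\tilde O(T^{-\min(1,1/q)})$, and
$$R_T=\tilde O(T^{-\gamma_q}),\qquad\gamma_q=\min\Big\{1-\frac q4,\ \frac{2+q}{4q}\Big\}>\frac2{2+q}.\tag{4.3}$$
So the remainder is negligible relative to the nonparametric rate $T^{-2/(2+q)}$. It is not negligible at the parametric rate. Section 7 gives a comparison for linear models that has no remainder.

**Corollary 4.2.** *In the setting of Theorem 4.2, for every $\lambda\ge1$,*
$$\frac c\lambda\mathsf G\Big(\frac\sigma{\sqrt T}\Big)-C\mathsf G\Big(\frac{\sigma_W}{\lambda\sqrt T}\Big)-CR_T\ \le\ \mathbf E\|\widehat f-f_\star\|^2\ \le\ C\mathsf G\Big(\frac{\sigma_W}{\sqrt T}\Big)+CR_T .$$
*Suppose also that the covariates are stationary, that (4.3) holds, and that $\mathsf G(s)=\Theta(s^{2\gamma})$ as $s\to0$, where $1/2<\gamma<\gamma_q$. Then the expected excess risk is $\Theta(T^{-\gamma})$, both on the trajectory and for the independent baseline. After a burn-in, the constants do not depend on $\Gamma$.*

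Unlike a minimax lower bound, this statement concerns the given $f_\star$ and the given noise law.

## 5 Proof techniques

Gaussian arguments cannot be applied after conditioning on the covariates, since in a dynamical system the covariates determine the noise. We instead construct, forward in time, a random index at which the martingale is large.

**Rate and distortion.** For a probability measure $\pi$ on $S$, let
$$\delta(\ell)=\min\big\{(\mathbf E\,d(\iota,U)^2)^{1/2}:\ \iota\sim\pi,\ U\sim\pi,\ I(\iota;U)\le\ell\big\},\qquad\Lambda(\pi)=\sum_{k\in\mathbb Z}2^{k/2}\delta(2^k).$$
The minimum exists by compactness. The function $\delta$ is bounded and nonincreasing, and it vanishes for $\ell\ge\log|S|$.

The first of the next two propositions is known up to the constant (Liu, 2025). The second is the core of this paper.

**Proposition 5.1.** *If $Z$ is sub-Gaussian for $d$, then $\mathbf EZ_\iota\le5\Lambda(\pi)$ for every random index $\iota\sim\pi$.*

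**Proposition 5.2.** *If $p=1$, then for every $\pi$ there is a random index $\iota\sim\pi$, on an extension of the probability space, such that $\mathbf EM(\iota)\ge\Lambda(\pi)/80$.*

To construct $\iota$, we attach to it increasingly accurate descriptions $U_1,\dots,U_n$. We then tilt their joint law toward the increments of $M$, using a stronger tilt at finer levels. At each level, one of two things happens.

1. The martingale reveals much about $U_j$. An information identity then shows that the tilt has produced a large gain.
2. It reveals little, so $\iota$ is still uncertain at that scale at the end. Conditional variance is concave in the underlying law, so on average $\iota$ was at least as uncertain at all earlier times. The quadratic variation then produces a gain regardless of when it arrives.

The second case is why feedback cannot help.

**Passing to discrete time.** Appendix B embeds the data in a Brownian filtration. Each $M(f)$ becomes the terminal value of a continuous martingale, whose total quadratic variation we denote by $V(f)$. Mixing is used only in the following statement.

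**Proposition 5.3.** *In the setting of Theorem 4.2 there are a radius $r=C\eta$ and an event $\mathcal E$, with $\mathbf P(\mathcal E^c)\le T^{-2}$, on which every $h\in\mathscr F_\star-\mathscr F_\star$ satisfies*
$$\|h\|_T^2\le2\|h\|^2+r^2,\qquad\|h\|^2\le2\|h\|_T^2+r^2,\qquad\|h\|^2\le\frac{8V(h)}{\sigma^2T}+r^2.$$

## 6 Examples of feedback

**Lower isometry must be simultaneous.** Take $n$ independent Brownian motions on $[0,1]$, and freeze each one when it reaches $L$, where $1\le L\le\sqrt{\log n}$. Let $\tau_i\le1$ be their running times. Then
$$\mathbf E\max_iM(i)\le L,\qquad V(i,j)=\tau_i+\tau_j\quad(i\ne j),\qquad\mathbf P(\tau_i<t)\le e^{-L^2/2t}\quad(t\le1).$$
Each fixed pair has $V(i,j)=2$ with probability at least $1-2e^{-L^2/2}$. Yet the Gaussian process with these distances has expected maximum of order $\sqrt{\log n}$. So does the process obtained by driving the same integrands with fresh noise, since a constant fraction of the $\tau_i$ equal one.

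Feedback can thus reduce complexity by an unbounded factor. Neither pairwise isometry nor the realized metric can replace the hypothesis of Theorem 4.1.

The theorem is sharp in this example. With probability at least $1-1/n$, every $\tau_i$ is at least $L^2/(4\log n)$, and (4.1) gives $\mathbf E\max_i M(i)\gtrsim L$.

**The factor $p$ is necessary.** Toss a coin with success probability $p$. On success, run a Brownian motion with terminal value $G$, and otherwise stay at zero. Then $\mathbf E\max M=p\,\mathbf E\max G$.

## 7 System identification in linear models

For linear hypotheses, the noise enters through $\sum_tW_tX_t^{\mathsf T}$, and lower isometry is persistence of excitation.

**Corollary 7.1.** *Let $W_t$ be $N(0,\sigma^2\mathrm{Id})$ given $\mathcal F_{t-1}$, and let the $X_t$ be square integrable. Fix $\Sigma\succeq0$, put $p=\mathbf P(\sum_tX_tX_t^{\mathsf T}\succeq\Sigma)$, and let $\Xi$ be a standard Gaussian matrix. For every matrix norm $\|\cdot\|_\circ$,*
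$$\mathbf E\Big\|\sum_tW_tX_t^{\mathsf T}\Big\|_\circ\ge\frac{p\,\sigma}{400}\,\mathbf E\|\Xi\Sigma^{1/2}\|_\circ .$$
*If $p=1$, then $\mathbf E\varphi(\sigma\Xi\Sigma^{1/2})\le\mathbf E\varphi(400\sum_tW_tX_t^{\mathsf T})$ for every real-valued convex $\varphi$.*

This applies to systems in closed loop with adaptive controllers. It also applies to marginally stable systems, for which Simchowitz et al. (2018) establish excitation without mixing.

## 8 Conclusion

Lower isometry, usually a tool for bounding the risk from above, also bounds martingale complexity from below. The comparison has a universal constant and allows arbitrary feedback.

We have not determined the best constant. If (4.2) holds with $1$ in place of $400$ for Gaussian $Z$, then the Sudakov–Fernique inequality itself extends to martingales. We leave this open.

## References

- A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
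- A. Belloni and R. Oliveira. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint, 2018.
- A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.
- T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- B. Hajek. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete*, 1985.
- T. Kadota, M. Zakai and J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inform. Theory*, 1971.
- D. Kojevnikov and K. Song. A Berry–Esseen bound for vector-valued martingales. *Statist. Probab. Lett.*, 2022.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
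- J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.
- P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.*, 2000.
- A. Scampicchio et al. Physics-informed learning under mixing: how physical knowledge speeds up learning. arXiv:2509.24801, 2025.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. COLT, 2018.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
- I. Yaroslavtsev. Burkholder–Davis–Gundy inequalities in UMD Banach spaces. *Comm. Math. Phys.*, 2020.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
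- R. Zhou, C. Tian and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. ISIT, 2022.
- I. Ziemann, H. Sandberg and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. COLT, 2022.
- I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.
- I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory. arXiv:2402.05928, 2024.

## A Proof of Theorem 4.1

We use the following standard fact. If $U_1,\dots,U_j$ are conditionally independent given $\iota$, then $I(\iota;U_{1:j})\le\sum_{l\le j}I(\iota;U_l)$.

### A.1 Proof of Proposition 5.1

For random indices $U,U'$, the Donsker–Varadhan inequality gives
$$\mathbf E\big[\lambda(Z_{U'}-Z_U)-\lambda^2d(U,U')^2/2\big]\le I(U,U';Z).$$
Optimizing over $\lambda>0$,
$$\mathbf E[Z_{U'}-Z_U]\le\sqrt{2I(U,U';Z)\,\mathbf E\,d(U,U')^2}.\tag{A.1}$$

Given $\iota$, draw $U_k$ from a coupling attaining $\delta(2^k)$, independently across $k$ and independently of $Z$. Then $I(U_k,U_{k+1};Z)\le3\cdot2^k$ and $(\mathbf E\,d(U_k,U_{k+1})^2)^{1/2}\le2\delta(2^k)$. Hence
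$$\mathbf E[Z_{U_{k+1}}-Z_{U_k}]\le2\sqrt6\;2^{k/2}\delta(2^k).$$
For large $k$ we have $Z_{U_k}=Z_\iota$ almost surely. Applying (A.1) with one index fixed shows that $\mathbf EZ_{U_k}\to0$ as $k\to-\infty$. Summing over $k$ proves the claim. ∎

### A.2 Proof of Proposition 5.2

Write $\Lambda=\Lambda(\pi)$. If $\Lambda=0$, an independent index suffices, so assume $\Lambda>0$. Let $(\mathcal H_s)$ be the filtration, taken to satisfy the usual conditions. We regard $M_s$ as a vector in $\mathbb R^S$ with covariation matrix $\langle M\rangle_s$.

**Step 1: choosing the levels.** Put $\alpha_k=\delta(2^k)-\delta(2^{k+1})\ge0$. Then
$$\sum_k2^{k/2}\alpha_k=(1-2^{-1/2})\Lambda .$$
Choose a residue class modulo $3$ carrying at least a third of this sum. Within the class, keep $k$ if $\alpha_k>0$ and $\alpha_k\ge\alpha_{k'}$ for every later $k'$ in the class.

Finitely many indices are kept, because $\alpha_k$ vanishes for large $k$ and tends to zero as $k\to-\infty$. Every discarded positive $\alpha_k$ is at most the value at the next kept index. Summing a geometric series, the kept indices carry at least a fraction $1-8^{-1/2}$ of the sum over the class.

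Enumerate them as $k_1<\dots<k_n$, and set $\ell_j=2^{k_j}$ and $a_j=\delta(\ell_j)-\delta(2\ell_j)$. Since $(1-2^{-1/2})(1-8^{-1/2})/3\ge1/16$,
$$\ell_{j+1}\ge8\ell_j,\qquad a_1\ge\dots\ge a_n>0,\qquad\sum_{j=1}^na_j\sqrt{\ell_j}\ge\frac\Lambda{16}.\tag{A.2}$$
Define $\beta_j=\sqrt{\ell_j}/a_j$ for $1\le j\le n$, with $\beta_0=0$ and $\beta_{n+1}=\beta_n$. Then $\beta_j-\beta_{j-1}\ge\beta_j/2$ for $1\le j\le n$.

**Step 2: the coupling.** Let $\rho_0$ be the law of $\theta=(\iota,U_1,\dots,U_n)$, where $(\iota,U_j)$ attains $\delta(2\ell_j)$ and the $U_j$ are conditionally independent given $\iota$. Let $\Theta$ be its finite support.

For a positive measure $\rho$ on $\Theta$, let $b_j^\rho(\theta)\in\mathbb R^S$ be the conditional law of $\iota$ given $U_{1:j}$ under $\rho$, for $0\le j\le n$. Let $b_{n+1}^\rho(\theta)=e_\iota$, the coordinate vector. Put
$$\Delta_j^\rho=b_j^\rho-b_{j-1}^\rho,\qquad v^\rho=\sum_{j=1}^{n+1}\beta_j\Delta_j^\rho .$$
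Under $\rho$, the $\Delta_j^\rho$ are martingale differences in $j$. In particular,
$$\mathbf E_\rho\Delta_j^\rho=0,\qquad\mathbf E_\rho[\Delta_j^\rho(\Delta_l^\rho)^{\mathsf T}]=0\quad(j\ne l).\tag{A.3}$$

Starting from $\rho_0$, solve
$$d\rho_s(\theta)=\rho_s(\theta)\,\langle v^{\rho_s}(\theta),dM_s\rangle,\qquad\theta\in\Theta.\tag{A.4}$$
The coefficients are smooth on the positive orthant, so a local solution exists. The vectors $v^\rho$ are uniformly bounded, so each coordinate is a stochastic exponential that stays positive and finite, including at $s=\infty$. The solution is therefore global. By (A.3) its total mass remains one, so each $\rho_s(\theta)$ is a bounded martingale.

Draw $\theta$ from $\rho_\infty$ conditionally on $\mathcal H_\infty$. Its unconditional law is $\mathbf E\rho_\infty=\rho_0$. In particular, $\iota\sim\pi$.

**Step 3: the gain.** Define
$$A_j=\mathbf E\int_0^\infty\operatorname{tr}\Big(\mathbf E_{\rho_s}\big[\Delta_j^{\rho_s}(\Delta_j^{\rho_s})^{\mathsf T}\big]\,d\langle M\rangle_s\Big)\ge0,\qquad\bar A_j=\sum_{l=j}^{n+1}A_l .$$
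The expected product of the martingales $\rho_s(\theta)$ and $M_s(i)$ equals their expected covariation. Using $e_\iota=b_0^\rho+\sum_j\Delta_j^\rho$ and (A.3), we obtain
$$g:=\mathbf EM(\iota)=\mathbf E\int_0^\infty\operatorname{tr}\big(\mathbf E_{\rho_s}[v^{\rho_s}e_\iota^{\mathsf T}]\,d\langle M\rangle_s\big)=\sum_{j=1}^{n+1}\beta_jA_j=\sum_{j=1}^n(\beta_j-\beta_{j-1})\bar A_j.\tag{A.5}$$

**Step 4: the information.** Let $\rho_s^j$ be the marginal law of $U_{1:j}$ under $\rho_s$, for $j\le n$. Summing (A.4) over the other coordinates gives
$$d\rho_s^j=\rho_s^j\,\Big\langle\sum_{l\le j}\beta_l\Delta_l^{\rho_s},\,dM_s\Big\rangle .$$
Apply Itô's formula to $\mathrm{KL}(\rho_s^j\,\|\,\rho_0^j)$. The stochastic integral has a bounded integrand, and hence mean zero. By (A.3), the remaining term gives
$$I(U_{1:j};\mathcal H_\infty)=\mathbf E\,\mathrm{KL}(\rho_\infty^j\,\|\,\rho_0^j)=\tfrac12\sum_{l\le j}\beta_l^2A_l .$$
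By the chain rule, $I(U_j;\mathcal H_\infty\mid U_{1:j-1})=\beta_j^2A_j/2$. Conditional independence under $\rho_0$ and (A.2) give
$$I(U_j;U_{1:j-1})\le I(\iota;U_{1:j-1})\le\sum_{l<j}2\ell_l\le\ell_j/2 .$$
Therefore
$$I(U_j;\,U_{1:j-1},\mathcal H_\infty)\le\tfrac12\ell_j+\tfrac12\beta_j^2A_j.\tag{A.6}$$

**Step 5: removing the feedback.** Let
$$K_j(\rho)=\mathbf E_\rho\big[(e_\iota-b_{j-1}^\rho)(e_\iota-b_{j-1}^\rho)^{\mathsf T}\big].$$
By (A.3), $\bar A_j=\mathbf E\int_0^\infty\operatorname{tr}(K_j(\rho_s)\,d\langle M\rangle_s)$. For every $x\in\mathbb R^S$,
$$x^{\mathsf T}K_j(\rho)x=\min_\psi\mathbf E_\rho\big(x_\iota-\psi(U_{1:j-1})\big)^2 .$$
This is a minimum of linear functions of $\rho$, so it is concave. Since $\rho_s$ is a martingale, Jensen's inequality yields
$$K_j(\rho_s)\succeq\mathbf E[K_j(\rho_\infty)\mid\mathcal H_s].$$
The process $\langle M\rangle$ is adapted and has positive semidefinite increments. By optional projection,
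$$\bar A_j\ge\mathbf E\int_0^\infty\operatorname{tr}\big(\mathbf E[K_j(\rho_\infty)\mid\mathcal H_s]\,d\langle M\rangle_s\big)=\mathbf E\operatorname{tr}\big(K_j(\rho_\infty)\langle M\rangle_\infty\big).$$

Using fresh randomness, draw $\iota_j'$ from the conditional law of $\iota$ given $(U_{1:j-1},\mathcal H_\infty)$. Then $\iota'_j\sim\pi$, and the last expectation equals $\frac12\mathbf EV(\iota,\iota_j')$. Lower isometry holds for all pairs simultaneously, so it applies to this random pair:
$$\bar A_j\ge\tfrac12D_j^2,\qquad D_j^2:=\mathbf E\,d(\iota,\iota_j')^2.\tag{A.7}$$

**Step 6: the two cases.** Fix $j\le n$. If $\beta_j^2A_j>\ell_j$, then $\beta_jA_j>a_j\sqrt{\ell_j}$.

Otherwise, (A.6) and data processing give $I(U_j;\iota_j')\le\ell_j$. Both variables have law $\pi$, so
$$\delta(\ell_j)\le(\mathbf E\,d(U_j,\iota_j')^2)^{1/2}\le\delta(2\ell_j)+D_j .$$
Thus $D_j\ge a_j$, and (A.7) gives $(\beta_j-\beta_{j-1})\bar A_j\ge\beta_ja_j^2/4=a_j\sqrt{\ell_j}/4$.

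In both cases,
$$a_j\sqrt{\ell_j}\le\beta_jA_j+4(\beta_j-\beta_{j-1})\bar A_j .$$
Sum over $j$ and use both expressions for $g$ in (A.5). By (A.2), $\Lambda/16\le5g$. ∎

### A.3 Finishing the proof

Suppose first that $p=1$. Let $\pi$ be the law of a maximizer of $m_i+Z_i$, and let $\iota$ be the index provided by Proposition 5.2. Then
$$\mathbf E\max_i(m_i+Z_i)\le\langle\pi,m\rangle+5\Lambda(\pi)\le\mathbf E[m_\iota+400M(\iota)],$$
which proves (4.2).

If $p=0$, then (4.1) holds because $M$ is centered. If $0<p<1$, run independent copies $M^1,M^2,\dots$ one after another, each reparametrized to a unit time interval. Stop after the first copy that satisfies lower isometry, and call its number $\nu$. The concatenation is a continuous martingale, bounded in $L^2$ because $\mathbf E\nu<\infty$, and it satisfies lower isometry almost surely. The event $\{\nu\ge k\}$ is independent of $M^k$, so (4.2) gives
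$$\mathbf E\max Z\le400\sum_{k\ge1}\mathbf P(\nu\ge k)\,\mathbf E\max M=\frac{400}p\,\mathbf E\max M.\qquad∎$$

We record a variant for later use. Suppose that $p\ge3/4$ and $\max_im_i=0$. Split $m=\sum_{k\ge1}2^{-k}m$ among the copies. The terms with $k>\nu$ have maximum zero, and $\mathbf P(\nu\ge k)\le4^{1-k}$. Hence
$$\mathbf E\max_i(m_i+Z_i)\le\sum_{k\ge1}4^{1-k}\,\mathbf E\max_i\big(2^{-k}m_i+400M(i)\big).\tag{A.8}$$

## B Proofs for the time-series model

### B.1 Embedding, and proofs of Corollaries 4.1 and 7.1

By the tower property, the noise assumptions remain true when $\mathcal F_{t-1}$ is replaced by $\sigma(X_{0:t},W_{0:t-1})$.

Take a $d_{\mathsf Y}$-dimensional Brownian motion with filtration $(\mathcal H_s)$. Generate $X_0,W_0,X_1,W_1,\dots$ successively from their conditional laws, using the Brownian increment on $[2t,2t+1]$ for $X_t$ and the increment on $[2t+1,2t+2]$ for $W_t$. This preserves the law of the data.

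Martingales in a Brownian filtration are continuous. The martingale $\mathbf E[W_t\mid\mathcal H_s]$ is zero until time $2t+1$ and constant after time $2t+2$. Let $Q_t$ be its total covariation matrix. Then $M_s(f)=\mathbf E[M(f)\mid\mathcal H_s]$ has total quadratic variation
$$V(f)=\sum_tf(X_t)^{\mathsf T}Q_tf(X_t).$$

For Gaussian noise, take $W_t$ to be $\sigma$ times the Brownian increment, so that $V(f)=\sigma^2T\|f\|_T^2$. Corollary 4.1 is then (4.1) with $Z=\sigma\sqrt{T/8}\,G$.

For Corollary 7.1, index the processes by finitely many matrices $A$, with $f_A(x)=Ax$ and $Z_A=\sigma\langle A,\Xi\Sigma^{1/2}\rangle$. On the excitation event,
$$V(f_A-f_{A'})\ge\sigma^2\|(A-A')\Sigma^{1/2}\|_F^2=\mathbf E(Z_A-Z_{A'})^2.$$
A norm is an increasing limit of finite maxima of linear functions. A real-valued convex function is an increasing limit of finite maxima of affine functions. Apply (4.1) or (4.2), respectively, and then monotone convergence. ∎

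### B.2 Proof of Proposition 5.3

We use a bracketing argument in which every link of the chain is nonnegative.

**Lemma B.1.** *Let $\mu,\mu'$ be random probability measures such that*
$$\mathbf P(\mu g>2\mu'g+ax)\le e^{-x}$$
*for every $x>0$ and every measurable $g$ with values in $[0,1]$. Let $\Phi$ be a class of $[0,b]$-valued functions having uniform covers of size $N_k$ at resolution $b2^{-k}$. With probability at least $1-ne^{-x}$, every $\phi\in\Phi$ satisfies*
$$\mu\phi\le2\mu'\phi+2b2^{-n}+8ab\Big(x+\sum_{k=1}^n2^{-k}\log N_k\Big).$$

*Proof.* Let $\phi^j$ approximate $\phi$ in the $j$th cover. Set $\phi_0=0$ and $\phi_k=\max_{j\le k}(\phi^j-b2^{-j})_+$. Then $0\le\phi-\phi_k\le2b2^{-k}$.

The link $g_k=\phi_k-\phi_{k-1}$ takes values in $[0,4b2^{-k}]$ and ranges over at most $\prod_{j\le k}N_j$ functions. By a union bound, with the stated probability all links with $k\le n$ satisfy
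$$\mu g_k\le2\mu'g_k+4ab2^{-k}\Big(x+\sum_{j\le k}\log N_j\Big).$$
Sum over $k$, and use $\phi_n\le\phi\le\phi_n+2b2^{-n}$. ∎

We apply the lemma three times, with $x=5\log T$ and with $n$ attaining the minimum in the definition of $\eta$. The total failure probability is at most $3T^{-4}\le T^{-2}$.

**The first two inequalities.** Samson (2000, Theorem 2) shows that for $0\le g\le1$, $H=\sum_tg(X_t)$ and $u>0$,
$$\mathbf P(H\ge\mathbf EH+u)\le \exp\Big(\frac{-u^2}{2\|\Gamma\|_{\mathsf{op}}^2(\mathbf EH+u)}\Big),\qquad\mathbf P(H\le\mathbf EH-u)\le\exp\Big(\frac{-u^2}{2\|\Gamma\|_{\mathsf{op}}^2\mathbf EH}\Big).$$
Take $u=\mathbf EH+4\|\Gamma\|_{\mathsf{op}}^2x$ in the first bound, and half of this value in the second. It follows that the empirical measure of the covariates and its mean satisfy the hypothesis of Lemma B.1, in either order, with $a=4\|\Gamma\|_{\mathsf{op}}^2/T$.

For $\Phi=\{\|h(\cdot)\|_2^2:h\in\mathscr F_\star-\mathscr F_\star\}$ we may take $b=8B^2$ and $N_k=N(2^{-k}B)^2$. This gives the first two inequalities.

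**The third inequality.** Write $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal H_{2t+1}]$. We have $\mathbf E_tQ_t\succeq\sigma^2\mathrm{Id}$. For unit vectors $u$, the Burkholder–Davis–Gundy and Doob inequalities give
$$\mathbf E_t(u^{\mathsf T}Q_tu)^2\lesssim\mathbf E_t\langle u,W_t\rangle^4\lesssim\sigma_W^4 .$$
By Cauchy–Schwarz, $\mathbf E_t[u^{\mathsf T}Q_tu\operatorname{tr}Q_t]\lesssim d_{\mathsf Y}\sigma_W^4$. So for $L=C\kappa\sigma^2$, the truncation $\tilde Q_t=Q_t\mathbf 1\{\operatorname{tr}Q_t\le L\}$ satisfies $\mathbf E_t\tilde Q_t\succeq\sigma^2\mathrm{Id}/2$.

Let $\mu'$ be the empirical measure of the pairs $(X_t,\tilde Q_t)$, and let $\mu$ be the average of their conditional laws given $\mathcal H_{2t+1}$. Any $[0,1]$-valued variable $g_t$ satisfies $\mathbf E_te^{-g_t}\le e^{-\mathbf E_tg_t/2}$. The resulting exponential supermartingale verifies the hypothesis of Lemma B.1 with $a=2/T$.

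Apply the lemma to the functions $(y,Q)\mapsto h(y)^{\mathsf T}Qh(y)/\sigma^2$, with $b=8B^2L/\sigma^2$ and the same $N_k$. It yields
$$\tfrac12\|h\|_T^2\le\frac{2V(h)}{\sigma^2T}+C\eta^2 .$$
Combine this with the second inequality and enlarge the constant in $r$. ∎

### B.3 Proof of Theorem 4.2

For a linear functional $\xi$, a seminorm $|\cdot|$ and $a,b>0$,
$$\sup_{\mathscr F_\star}\{a\xi(f)-b|f|^2\}\le\max(a,a^2/b)\sup_{\mathscr F_\star}\{\xi(f)-|f|^2\}.\tag{B.1}$$
This is immediate if $a\le b$. Otherwise, replace $f$ by $(b/a)f$, which lies in $\mathscr F_\star$ because the class is star-shaped.

Define $\bar{\mathsf M}=\sup_{\mathscr F_\star}\{M(f)/T-\|f\|^2\}$. For $h\in\mathscr F_\star$, the first two inequalities of Proposition 5.3 hold off $\mathcal E$ with $B^2$ in place of $r^2$. Since $B^2/T\lesssim\eta^2$, (B.1) gives
$$\mathbf E\bar{\mathsf M}\lesssim\mathbf E\mathsf M_T+\eta^2,\qquad\mathbf E\mathsf M_T\lesssim\mathbf E\bar{\mathsf M}+\eta^2.\tag{B.2}$$

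Let $S\ni0$ be a maximal $2r$-separated subset of $\mathscr F_\star$ in $\|\cdot\|$. It is finite. Every $f\in\mathscr F_\star$ has an approximant $f'\in S$ with
$$\|f-f'\|\le2r,\qquad\|f\|^2\ge\tfrac12\|f'\|^2-4r^2.\tag{B.3}$$
On $\mathcal E$, every $h\in S-S$ satisfies
$$V(h)\ge\sigma^2T\|h\|^2/16,\qquad\|h\|_T^2\le\tfrac94\|h\|^2.\tag{B.4}$$

**Lower bound.** We have $\mathbf P(\mathcal E)\ge3/4$. By (B.4), we may apply (A.8) on $S$ to the martingales $16M(f)/T$, the process $Z_f=4\sigma G(f)/\sqrt T$ and the offsets $m_f=-\|f\|^2/2$. Together with (B.1), this gives
$$\mathbf E\max_{f\in S}\Big\{\frac{4\sigma G(f)}{\sqrt T}-\frac{\|f\|^2}2\Big\}\lesssim\sum_{k\ge1}4^{-k}2^k\,\mathbf E\bar{\mathsf M}\lesssim\mathbf E\bar{\mathsf M}.$$
Dudley's inequality and the concavity of $J$ give $\mathbf E\sup_fG(f-f')\lesssim J(\eta)$. By (B.3),
$$\mathsf G(\sigma/\sqrt T)\lesssim\mathbf E\bar{\mathsf M}+R_T.\tag{B.5}$$

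**Upper bound.** Let $\tau$ be the first $t$ at which $\sum_{s\le t}\|h(X_s)\|_2^2>\frac94T\|h\|^2$ for some $h\in S-S$, and let $\tau=T$ if there is none. Put
$$M^\tau(f)=\sum_{t<\tau}\langle W_t,f(X_t)\rangle .$$
Since $\{t<\tau\}\in\mathcal F_{t-1}$, the process $M^\tau/T$ on $S$ is centered and sub-Gaussian for $d(f,g)=\frac32\sigma_W\|f-g\|/\sqrt T$. By (B.4), it equals $M/T$ on $\mathcal E$.

Apply (4.2) with $Z=M^\tau/T$, taking as the martingale a Brownian motion with terminal value $\frac32\sigma_WG/\sqrt T$. With (B.1), we get
$$\mathbf E\max_{f\in S}\Big\{\frac{M^\tau(f)}T-\frac{\|f\|^2}2\Big\}\lesssim\mathsf G(\sigma_W/\sqrt T).\tag{B.6}$$
This maximum is nonnegative because $0\in S$.

Next we bound $M(f-f')$ on $\mathcal E$, where $\|f-f'\|_T\le3r$. Replace $f$ and $f'$ by their approximants in a uniform $r$-cover of $\mathscr F_\star$. The process $M$ is sub-Gaussian for $\sigma_W\sqrt T\|\cdot\|_\infty$, so by Dudley's inequality the expected supremum of the replacement error is at most $C\sigma_W\sqrt T\,J(r)$.

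The difference $h_0$ of the two approximants lies in a fixed set of at most $N(r)^2$ functions, which contains zero. On $\mathcal E$ it satisfies $\|h_0\|_T\le5r$. For $\lambda>0$, the exponential supermartingale gives
$$\mathbf E\max_{h_0}\big\{\lambda M(h_0)-\tfrac12\lambda^2\sigma_W^2T\|h_0\|_T^2\big\}\le2\log N(r).$$
Optimize over $\lambda$ and use $r\sqrt{\log N(r)}\le J(r)$. Altogether,
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sup_f\frac{M(f-f')}T\Big]\lesssim\frac{\sigma_WJ(\eta)}{\sqrt T}.\tag{B.7}$$

Finally, $\bar{\mathsf M}\le\frac BT\sum_t\|W_t\|_2$. By Cauchy–Schwarz,
$$\mathbf E[\mathbf 1_{\mathcal E^c}\bar{\mathsf M}]\le B\sigma_W\sqrt{d_{\mathsf Y}}/T\lesssim R_T .$$
Combining this with (B.3), (B.6) and (B.7) yields
$$\mathbf E\bar{\mathsf M}\lesssim\mathsf G(\sigma_W/\sqrt T)+R_T.\tag{B.8}$$
The theorem follows from (B.2), (B.5) and (B.8). ∎

### B.4 Proof of Corollary 4.2

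The error $\widehat h=\widehat f-f_\star$ maximizes $2M(h)/T-\|h\|_T^2$ over $\mathscr F_\star$. Comparing with $h=0$ gives
$$\|\widehat h\|_T^2\le4M(\widehat h)/T-\|\widehat h\|_T^2\le\mathsf M_T .$$
Proposition 5.3 and Theorem 4.2 now give the upper bound.

For the lower bound, (B.1) and the optimality of $\widehat h$ give
$$\frac{\mathsf M_T}4\le\frac{2M(\widehat h)}T-\|\widehat h\|_T^2\le2\lambda\|\widehat h\|^2+2\lambda\sup_{h\in\mathscr F_\star}\Big\{\frac{M(h)}{\lambda T}-\|h\|^2\Big\}.$$
Take expectations and divide by $2\lambda$. Bound the left side from below by Theorem 4.2. Bound the last supremum by (B.8), applied to the noise $W_t/\lambda$ with the same covariates. This rescaling leaves $\kappa$ unchanged and does not increase $R_T$. The stated lower bound follows.

For the final assertion, (4.3) gives $R_T=o(T^{-\gamma})$. The first two terms of the lower bound have orders $\lambda^{-1}T^{-\gamma}$ and $\lambda^{-2\gamma}T^{-\gamma}$. Since $2\gamma>1$, the first dominates for a sufficiently large fixed $\lambda$, whose choice does not involve $\Gamma$. The same argument applies to the independent baseline. ∎
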